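# Limits of Dual Bounds in Redistricting: No Approximation Scheme for Four Contiguous Districts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the best attainable expected representation can be bounded in polynomial time. Fravel et al. [1] approximate its probit objective by mixed integer linear programs and obtain tight dual bounds on county data. We show that, unless 3-SAT has subexponential algorithms, no efficient method achieves arbitrary accuracy on all maps. For every fixed number $m\ge4$ of districts there is no additive polynomial-time approximation scheme. This holds on rectangular grids, even if the population tolerance may be relaxed to any constant below 100%. The proof shows that four connected districts can imitate many connected regions in a way that survives a constant fraction of misassigned parcels.

## 1 Introduction

We consider the problem

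$$\text{Maximize}\quad\sum_{j=1}^m\phi\left(\frac{y_j}{z_j}\right)\tag{1}$$

over partitions of a planar map into $m$ contiguous districts of nearly equal population. Here $z_j$ is the voting-age population of district $j$, and $y_j$ is the part of it that belongs to a group of interest. The increasing function $\phi$ converts this share into a probability of electing a representative.

### 1.1 Background on Dual Bounds

Heuristics find good plans but do not show that nothing better exists. For that purpose Fravel et al. [1] build linear relaxations of (1) on the contiguity models of Validi et al. [2]. The error from linearizing the objective can be made as small as desired, but the integer program must still be solved.

One might expect that any fixed accuracy is attainable in polynomial time. The number of districts is small, the objective is a smooth function of $2m$ totals, and many planar problems have approximation schemes [3]. We prove that this expectation fails already for four districts.

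### 1.2 Complexity of Algorithmic Redistricting

Exactly balanced connected partition is NP-hard on planar graphs [4], as is exact two-district gerrymandering with large weights [5]. Cohen-Addad, Klein and Marx [6] give algorithms and lower bounds in terms of branchwidth. Dippel et al. [7] prove inapproximability on planar graphs when the numbers of districts and candidates are unbounded.

The closest results concern prescribed colors. Deciding whether two sets of terminals in a planar graph can be connected disjointly is NP-hard [8]. So is making each color of a grid connected with the fewest recolorings [9]. Those results concern exact solutions and give no gap proportional to the total weight. We know of no earlier result that excludes an additive approximation scheme on planar maps for a fixed number of districts.

### 1.3 Contributions

Let $\mathrm{OPT}_\tau$ be the value of (1) under population tolerance $\tau$, and let $n$ be the number of parcels. We assume that $\phi\in C^2[0,1]$ and $\phi'>0$, as is true of the probit curves in [1].

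**Theorem 1.** *Fix $m\ge4$, $\phi$, tolerances $0<\tau\le\tau'<1$, and $\delta>0$. There are $\varepsilon>0$ and a deterministic algorithm that, in time $2^{O(s^\delta)}$, turns a 3-CNF formula of size $s$ into a rational $U$ and a feasible instance of (1) on a rectangular grid, with integer data of magnitude $O(n)$, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}_\tau\ge U$;*
- *otherwise, $\mathrm{OPT}_{\tau'}\le U-\varepsilon$.*

Call an algorithm *$\varepsilon$-accurate* if it returns a number in $[\mathrm{OPT}_\tau-\varepsilon,\mathrm{OPT}_{\tau'}+\varepsilon]$. A nearly tight dual bound gives such a number, and so does a nearly optimal plan that uses the looser tolerance. Comparing the number with $U$, and taking $\delta$ small, yields the following.

**Corollary 2.** *Fix $m\ge4$, $\phi$, $\tau$ and $\tau'$.*

1. *If polynomial-time $\varepsilon$-accurate algorithms exist for all $\varepsilon>0$, then 3-SAT is solvable in time $2^{O(s^\delta)}$ for all $\delta>0$.*
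2. *Under the Exponential Time Hypothesis [10], for every $k$ there is an $\varepsilon>0$ for which no $\varepsilon$-accurate algorithm runs in time $\exp(O(\log^k n))$.*
3. *If for every $\varepsilon>0$ all instances have dual bounds within $\varepsilon$ of $\mathrm{OPT}_\tau$, with polynomial-size certificates checkable in polynomial time, then unsatisfiability has certificates checkable in time $2^{O(s^\delta)}$ for all $\delta>0$.*

The two-election partisan objective of [1] inherits these conclusions, by giving both elections the same data.

The idea is as follows. A row of parcels that asks for districts $a,b,c,a,b,c,\dots$ forces those districts to spiral. Under suitable adjacency conditions, all rows that wind deeply must cross one connected set, which then behaves like a new district. Using several depths, four districts imitate $q$ districts at a size factor of $2^{O(q^2)}$. Repeating this a constant number of times leaves room for a hard formula.

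Our starting problem is a gap version of the vertex splitting problem of Eppstein et al. [11], and our gadgets, like theirs, come from Kuratowski graphs. Lemma 6 is a variant of a theorem of Pach and Wenger [12]. The use of periodic words at widely separated scales follows Feldman [13].

**On the realism of the instances.** Our maps contain empty parcels and $m$ very populous ones, and their good plans are far from compact. The theorem limits guarantees that cover all maps. It does not say that any actual state is hard.

### 1.4 Outline

Section 2 defines the models. Section 3 proves the topological lemmas. Section 4 proves hardness with many regions, and Section 5 reduces their number. Section 6 builds the map, and Section 7 concludes. Appendix A proves the routing lemma.

## 2 Redistricting and Pattern Models

### 2.1 The Expected Representation Objective

Each parcel $i$ of a graph has integer data $p_i\ge\mathrm{VAP}_i\ge\mathrm{BVAP}_i\ge0$. A *plan* partitions the parcels into $m$ connected districts, each with population within a factor $1\pm\tau$ of the mean. In (1), $y_j$ and $z_j$ are the totals of BVAP and VAP in district $j$. This is Model 1 of [1].

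### 2.2 Patterns and Drawings

A *disc* is a closed simple polygon with its interior, and an *arc* is a simple polygonal path. Arcs cross disc boundaries transversally. A *visit* of an arc to a disc is a component of their intersection.

For a family $\mathcal X$ of disjoint sets, the *$\mathcal X$-itinerary* of an arc $\pi$ lists the members that it visits in order, with immediate repetitions merged. Two consecutive entries form a *change*, and $\mathrm{ch}_{\mathcal X}(\pi)$ counts the changes. The counts of sub-arcs with disjoint interiors sum to at most $\mathrm{ch}_{\mathcal X}(\pi)$.

**Definition 1 (Pattern).** The alphabet is a disjoint union of quadruples. A *word* is a nonempty string over $Q\cup\{*\}$ for one quadruple $Q$, its *home*. A *pattern* $\mathcal P$ is a list of pairs of words in which every quadruple is the home of some word. Its total length is $|\mathcal P|$, and $\mathrm{wild}(\mathcal P)$ is the fraction of positions holding the wildcard $*$.

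**Definition 2 (Drawing).** A *drawing* assigns disjoint discs to the letters and an arc to each word. The two arcs of a pair start at the same point, and the arcs are otherwise disjoint. The drawing is *exact* if all arc ends lie outside the discs, and the visits along each arc spell its word after each $*$ is deleted or replaced by a letter of any quadruple.

Eventually a word will be a row of parcels, each letter will name the district where its parcel is most valuable, and the discs will be districts.

**Definition 3 (Error).** A *reading* is a drawing in which each arc is cut, away from disc boundaries, into one *piece* per position. A piece of a word with home $Q$ is *correct* if its position holds a letter and its $Q$-itinerary is that letter alone. Correct pieces cost $0$, and any other piece $\pi$ costs $1+\mathrm{ch}_Q(\pi)$. A word with arc $\alpha$ costs the sum of the costs of its pieces plus $\sum_{Q'\ne Q}\mathrm{ch}_{Q'}(\alpha)$. We let $\mathrm{err}(\mathcal P)$ be the least total cost of a reading, divided by $|\mathcal P|$.

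For a run $\pi$ of $u$ consecutive pieces whose costs sum to $\mathrm{cost}(\pi)$, we have

$$\mathrm{ch}_Q(\pi)\le u+\mathrm{cost}(\pi).\tag{2}$$

## 3 Winding Numbers and Gates

Fix disjoint discs $a,b,c,d$ and a finite family of disjoint arcs. An *$xy$-bridge* is a sub-arc joining discs $x$ and $y$ whose interior avoids all four discs. A *loop* is an $aa$-bridge. An *excursion* from a disc is a sub-arc that meets it in exactly its two ends.

For a sub-arc $\alpha$, let $\nu(\alpha)$ be the number of changes $ab$ minus the number of changes $ba$ in its $\{a,b,c,d\}$-itinerary. Put

$$\omega(\alpha)=\nu(\alpha)-\mathrm{ch}_{\{b,d\}}(\alpha).$$

**Lemma 3.** *Cut $\alpha$ into parts labeled by $(abc)^t$. Call a part faulty if its itinerary differs from its label. Let $e$ be the sum of $1+\mathrm{ch}_{\{a\cup d,b\}}$ over the faulty parts. Then $\nu(\alpha)\ge t-3e$ and $\omega(\alpha)\ge t-5e$.*

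*Proof.* At least $t-e$ periods have no faulty part, and each gives a change $ab$. Every change $ba$, and every change of the $\{b,d\}$-itinerary, occurs inside a faulty part or across an end of one. So there are at most $2e$ of each kind. ∎

**Lemma 4 (Gates).** *Let $t\ge1$ be an integer. Let $\alpha_1,\alpha_2,\dots$ be a nonempty finite family of sub-arcs with disjoint interiors and $\omega(\alpha_i)\ge8t$.*

*(a) Every excursion $\xi$ from $d$ has $|\nu(\xi)|\le2$.*

*(b) The $\alpha_i$ can be divided into at most two classes, and into just one if $ad$-, $bd$- and $cd$-bridges all exist, so that each class has:*

- *a **core** $f$, which is a sub-arc avoiding $d$ in the interior of one member, called the **reference**;*
- *a **gate** $G$, which is a disc in the interior of $a$ met by every member;*
- *a **potential** $F$, which is a locally constant integer function off $f\cup b$, with $F=0$ on $d$ and with either $F\ge t$ or $F\le-t$ throughout $G\setminus f$.*

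*The gate can avoid any given compact subset of the interior of $a$.*

*(c) Let $X$ be a disc disjoint from $b$, or let $X=a\cup d$ if an $ad$-bridge exists. For every sub-arc $\pi$ disjoint from $f$, the values of $F$ on $\pi\cap X$ are consecutive integers, at most $1+\mathrm{ch}_{\{X,b\}}(\pi)$ in number.*

*Proof.* We use two consequences of the Jordan curve theorem. First, a simple closed curve and a path have signed crossing number $0$ or $\pm1$. Second, two disjoint connected polygonal sets outside the interior of $a$ cannot meet $\partial a$ in alternating pairs of points.

The ends of the $ab$-bridges cut $\partial a$ into gaps. By the second fact, each loop has both ends in one gap, and all $ac$-bridges end in one gap. If a $cd$-bridge exists, one gap contains the ends of all $ac$- and $ad$-bridges. Let $\mu\subset\partial a$ be the complement of such a gap, slightly prolonged, with ends $N$ and $S$. Count a crossing of $\mu$ as positive when it leaves $a$. Loops and $ac$-bridges then contribute zero, and $ab$-bridges contribute exactly as they do to $\nu$.

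(a) Close $\xi$ through $d$ to a simple closed curve. It contains at most two $ad$-bridges, traversed in opposite directions. Its crossing number with $\mu$ is therefore within $1$ of $\nu(\xi)$.

(b) An excursion from $d$ with $\nu\ne0$ meets $b$, so it contributes $2$ to $\mathrm{ch}_{\{b,d\}}$. By (a), the part of $\alpha_i$ before its first visit to $d$ or the part after its last visit has $\nu\ge4t$. If there is no visit, use $\alpha_i$ itself. Trim this part to its first and last points on $\partial b$. The result $f_i$ avoids $d$ and has $\nu(f_i)\ge4t-1$.

Close $f_i$ by a path in $b$. Let $F_i$ be the winding number of this closed curve, minus its value on $d$. Then $|F_i(N)-F_i(S)|=\nu(f_i)$. Put $\alpha_i$ in class $N$ if $|F_i(N)|\ge2t$. Otherwise $|F_i(S)|\ge2t$, and we put it in class $S$.

For each member of class $N$, take the point of $f_i\cap\mu$ nearest to $N$ along $\mu$. The reference is the member for which this point is farthest from $N$, and it supplies $f$ and $F$. Every member crosses the part of $\mu$ from just before this point to $N$, and $f$ crosses it only once. Thus $F$ is within $1$ of $F(N)$ there. Let $G$ be a thin strip parallel to this part of $\mu$, just inside $a$. Class $S$ is symmetric.

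Suppose that $ad$-, $bd$- and $cd$-bridges exist. Two $ac$-ends cannot separate an $ab$-end from an $ad$-end. So, walking into the gap from one end of $\mu$, say $S$, we reach an $ad$-end before any $ac$-end. A loop cannot separate these ends either, so it has both ends or neither on this walk. Hence $F_i(S)$ equals the value of $F_i$ on the $ad$-bridge, which is $0$. Class $S$ is empty.

(c) Let $X$ be a disc. The potential is constant on each visit of $\pi$ to $X$. Close an excursion from $X$ by a chord of $X$. The core crosses this simple closed curve only on the chord, so the values of $F$ at the two ends differ by at most $1$. They are equal if the excursion avoids $b$. This proves the claim for discs.

For $X=a\cup d$, trim $\pi$ to start and end in $X$. Then use the disc formed by $a$, $d$ and a thin neighborhood of the bridge. ∎

## 4 Hard Patterns over a Large Alphabet

### 4.1 Splitting Vertices

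Let $H$ be a graph and $S\subseteq V(H)$. A *splitting* replaces each vertex of $S$ by two copies and gives each of its edges to one copy.

We use the following form of the PCP theorem [14]. For some $\gamma_0>0$, 3-SAT reduces in polynomial time to formulas with three distinct variables per clause and five occurrences per variable, which are either satisfiable or have at least a $\gamma_0$ fraction of clauses violated by every assignment.

**Proposition 5.** *There are $\gamma\in(0,1)$ and a polynomial-time reduction from 3-SAT to pairs $(H,S)$ with the following property. A satisfiable formula gives a pair with a planar splitting. For an unsatisfiable formula, no splitting becomes planar by deleting at most $\gamma|E(H)|$ edges.*

*Proof.* Take a formula as above with $M$ clauses. A variable gadget is $K_{3,3}$ with two disjoint edges missing, one for each sign. A clause gadget is $K_{3,3}$ with three disjoint edges missing, one for each literal.

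Each occurrence of a literal thus specifies a missing edge in a variable gadget and one in a clause gadget. For it add a *token*: an edge $uu'$ on two new vertices, with $u$ joined to one end of each missing edge and $u'$ joined to the other two ends. The token vertices form $S$.

Take $64$ copies indexed by $(i,j)\in\{1,\dots,8\}^2$, and add hubs $g_1,\dots,g_8$ and $h_1,\dots,h_8$. In copy $(i,j)$, join each variable gadget to $g_i$ and each clause gadget to $h_j$ by one edge. A copy has at most $27M$ edges, counting these.

Given a satisfying assignment, split each token vertex between its two gadgets. Put $uu'$ on the variable side if the literal is true, and on the clause side otherwise. Each gadget still lacks an edge of $K_{3,3}$, so it stays planar. The hub edges are cut edges, so the splitting is planar.

Conversely, let $\gamma=\gamma_0/300$, and suppose that a splitting is planar after at most $\gamma|E(H)|$ deletions. The copies that still connect their two hubs give a subdivided planar subgraph of $K_{8,8}$, so there are at most $28$ of them. At least $32$ copies lose at most $54\gamma M$ edges each. Choose one of these that does not connect its hubs.

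Call a token or gadget intact if it has lost no edge, including its hub edge. Consider an intact token between intact gadgets. Since the hubs are disconnected within this copy, both its vertices are split between the gadgets, and $uu'$ joins two copies on the same side. It therefore restores one missing edge as a path.

Set each variable according to the sign restored in its gadget, and arbitrarily if none is. By planarity an intact variable gadget cannot have both signs restored, and an intact clause gadget cannot have all three edges restored. So a clause is satisfied whenever its gadget, tokens and variable gadgets are intact. Each deletion affects at most five clauses. At most $270\gamma M<\gamma_0M$ clauses fail, so the formula is satisfiable. ∎

### 4.2 Templates

Define

$$L_t=(bd)^t(cd)^t(ad)^t(abc)^t,\qquad M_t=(ad)^t(abc)^t.$$

A *guide* in a polygon is an arc that starts on its boundary and otherwise lies in its interior. We fix two pictures inside a square.

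**Template 1.** Draw a simple closed curve $\Omega$ through $a,b,c$, with $d$ outside it. Outside $\Omega$, draw an arc that visits $b,d,c,d,a$ and ends on $\Omega$ within $a$. Let $E$ be a thin neighborhood of this arc and the region bounded by $\Omega$. Fold the first, third and fourth bridges into zigzags, and then spiral inward along $\Omega$. This gives a guide in $E$ spelling $L_t$, for any $t$. Each disc has interior points outside $E$.

**Template 2.** Let $a,c,b$ be horizontal bars from top to bottom, and put $d$ above the middle of $a$. Around each end of $c$, draw a closed curve passing through $a,b,c$. Join $d$ to both curves through $a$. Folding and spiraling give two disjoint polygons, each with a guide spelling $M_t$.

In both templates the guides use $O(1)$ segments between consecutive crossings of disc boundaries.

**Lemma 6 (Routing).** *Let $\Gamma$ be a plane multigraph with $g$ vertices and edges in total. Keeping the cyclic order of edges at each vertex, it can be redrawn in either of the following ways.*

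*(a) The vertices lie at prescribed distinct points, and each edge has $O(g^2)$ segments.*

*(b) Suppose that some vertices are assigned guides in disjoint polygons with $p$ sides in total. Each such vertex lies at the far end of its guide, and its edges follow the guide in an arbitrarily thin ribbon. The remainder of each edge has $O(g^2p^2)$ segments.*

### 4.3 The Pattern of a Graph

Throughout, $1/\eta$ is a positive integer. Bounds on size and running time may depend on $\eta$.

**Construction A.** Give each vertex $v$ of $H$ a quadruple $Q_v=\{a_v,b_v,c_v,d_v\}$. Its word is $*^{\eta t}L_t$ if $v\notin S$, and $*^{\eta t}M_t$ if $v\in S$. For each edge, put the words of its two ends into $\mathcal P$ as a pair. Here $t$ is a sufficiently large polynomial in $|H|$, divisible by $16/\eta$.

**Proposition 7.** *We have $\mathrm{wild}(\mathcal P)\le\eta$. If the formula is satisfiable, $\mathcal P$ has an exact drawing. Otherwise $\mathrm{err}(\mathcal P)\ge\varepsilon_0$, for an absolute constant $\varepsilon_0>0$.*

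*Proof.* The first claim is immediate. For the second, give each vertex its template in a separate square, and apply Lemma 6(b) to a planar splitting. Outside the guides each edge makes polynomially many visits, which the wildcards absorb.

For the third, let $\theta=\gamma/600$, $\varepsilon_0=\gamma\theta/40$ and $t\ge|V(H)|/\theta$. Suppose that a reading costs less than $\varepsilon_0|\mathcal P|\le20\varepsilon_0t|E(H)|$. Call the arc of a word a *half-edge*, and call it *good* if the word costs at most $\theta t$. At most $\gamma|E(H)|/2$ half-edges are not good.

By Lemma 3, the $(abc)^t$ part of a good half-edge has $\omega\ge t/2$. Adjacent correct pieces supply an $ad$-bridge, and also $bd$- and $cd$-bridges if $v\notin S$. Apply Lemma 4 with parameter $t/16$ at every vertex having a good half-edge. Vertices outside $S$ get one class, and vertices in $S$ get at most two.

For each class choose $j$ uniformly from $\{1,\dots,t/16\}$, and give it the sign that $F$ has on the gate. The *level set* of the class is $\{x\in a_v\setminus f:F(x)=j\}$. Every member meets $d_v$ and the gate. By Lemma 4(c), every member other than the reference meets the level set. It can be joined to the reference through that set, because each component of $a_v\setminus f$ borders $f$.

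A half-edge is *hit* if it meets a level set belonging to another vertex. By Lemma 4(c), a good half-edge $\alpha$ at $u$ is hit with probability at most

$$\sum_{v\ne u}\frac{2\bigl(1+\mathrm{ch}_{Q_v}(\alpha)\bigr)}{t/16}\le64\theta.$$

Delete an edge if one of its halves is not good, is hit, or belongs to a class whose reference is hit. For some choice of levels, this deletes at most $(\gamma/2+256\theta)|E(H)|<\gamma|E(H)|$ edges.

For each class with a surviving member, unite its reference, its surviving members and their joining paths, omitting the starting points of the half-edges. This set is connected, and sets belonging to different vertices are disjoint. Contracting the resulting components gives a planar splitting of the surviving graph. This contradicts Proposition 5. ∎

## 5 Shrinking the Alphabet

**Construction B.** Let $q$ be a multiple of $4$. Take sufficiently large integers $R=2^{O(q)}$, divisible by $16/\eta$, and $T=2^{O(q)}|\mathcal P|^{O(1)}$. Put

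$$\Lambda=TR^{q+1},\qquad t_k=\Lambda/R^k\quad(1\le k\le q).$$

Partition the quadruples of $\mathcal P$ into as few *groups* as possible, each with at most $q$ letters. Number the letters of a group $Y_1,Y_2,\dots$, and give the group one new *base* quadruple $\{0,1,2,3\}$. Its four *faces* are:

| Face $X$ | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| String $x$ | $012$ | $123$ | $023$ | $031$ |
| Omitted letter | $3$ | $0$ | $1$ | $2$ |

With a bar denoting reversal, the *spike* of face $X$ and *scale* $k$ is the palindrome

$$X_k=*^{\eta R^k}\,x^{R^k}\,*^{\eta R^k}\,\bar x^{R^k}\,*^{\eta R^k}.$$

Let $W_k$ be $L_{t_k}$ with $a,b,c,d$ replaced by $A_k,B_k,C_k,D_k$. The pattern $\Psi(\mathcal P)$ replaces each $Y_k$ by the *window*

$$*^{\eta\Lambda}\,D_{q+1}^{\,T}\,*^{\eta\Lambda}\,W_k\,*^{\eta\Lambda}\,\overline{W_k}\,*^{\eta\Lambda}\,D_{q+1}^{\,T}\,*^{\eta\Lambda},$$

of length $\ell=(120+65\eta)\Lambda$. It replaces each $*$ by the window $*^\ell$. Thus

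$$|\Psi(\mathcal P)|\le2^{O(q^2)}|\mathcal P|^{O(1)},\qquad\mathrm{wild}(\Psi(\mathcal P))\le\mathrm{wild}(\mathcal P)+\eta.\tag{3}$$

### 5.1 Exact Drawings

**Proposition 8.** *If $\mathcal P$ has an exact drawing, then so does $\Psi(\mathcal P)$.*

*Proof.* Give each group a separate square containing Template 1, with its discs renamed $A,B,C,D$.

*Nested copies.* Choose an interior point of each disc outside $E$, and enclose the four points in a thin polygon avoiding $E$. Any four disjoint discs inside a polygon can be carried to any four inside another by a piecewise linear homeomorphism. So there is a fixed piecewise linear embedding $h$ of the square into itself that avoids $E$ and maps each of the four discs into its own interior.

Put $X^{(k)}=h^{k-1}(X)$ and $E_k=h^{k-1}(E)$. The $E_k$ are pairwise disjoint, and $E_k$ avoids $X^{(j)}$ for $j>k$. For $k\le q+1$, these polygons have $2^{O(q)}$ sides.

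*Guides.* The guide of $Y_k$ starts with a small zigzag that visits $D^{(q+1)}$ exactly $T$ times. It follows a connecting path to $E_k$, and ends with the image under $h^{k-1}$ of the guide spelling $L_{t_k}$.

Place the zigzags in disjoint small squares. Choose the connecting paths in turn, each avoiding those squares, the $E_j$ and the earlier paths, except at its own ends. The complement stays connected, and each path multiplies the total number of sides by at most a constant. The guides therefore lie in disjoint polygons with $2^{O(q)}$ sides.

*Base discs.* For each face $X$, draw a path that successively spirals $R^k+1$ times inward through a very thin collar of $\partial X^{(k)}$, for $k=1,\dots,q+1$. Between collars it uses $2^{O(q)}$ segments. Replace it by three parallel strips, so that crossing one turn inward reads $x$.

The incidence graph of base letters and faces is the cube, which is planar. We can therefore join the three strips of each base letter by a tree outside $A,B,C,D$, with the four trees disjoint. Either cyclic order at a face is compatible with $x$, since we may choose the middle strip and the direction of winding. Thickening gives the four base discs.

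*Counting visits.* Within $E_k$, each visit of the guide to $X^{(k)}$ crosses its collar twice, reading $x^{R^k}$ and later $\bar x^{R^k}$, with $O(1)$ surplus letters. Between these crossings the guide has $2^{O(q)}$ segments and meets no collar of index at least $k$. Outside those collars the base discs have $2^{O(q)}R^{k-1}$ sides. For large $R$, there are thus at most $\eta R^k$ additional visits between crossings. The same holds in the initial zigzag with $k=q+1$. Hence the spikes are spelled correctly.

Finally, contract each disc of the given drawing to a vertex, treat the arc ends as vertices, and apply Lemma 6(b). At the end of each guide, restore a tiny copy of the arcs that lay inside the contracted disc. Each old visit now runs along a guide and returns. A connecting path, or the remainder of an edge, makes at most $2^{O(q)}|\mathcal P|^{O(1)}R^{q+1}$ visits. For large $T$, these fit into the blocks $*^{\eta\Lambda}$. ∎

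### 5.2 Drawings with Errors

**Proposition 9.** *There is an absolute constant $\lambda$, independent of $q$ and $\eta$, such that $\mathrm{err}(\mathcal P)\le\lambda\,\mathrm{err}(\Psi(\mathcal P))$.*

*Proof.* All implied constants in this proof are absolute. We take $\theta>0$ to be a small absolute constant and assume that $R$ exceeds a large one.

Fix a reading of $\Psi(\mathcal P)$. A spike of scale $k$ is *good* if its pieces cost at most $R^k/100$. A window is *good* if its pieces cost at most $\theta\Lambda$. All others are *bad*, including every window $*^\ell$. A good $Y_k$-window has at most $100\theta t_k$ bad spikes of scale $k$ and at most $100\theta T$ of scale $q+1$.

Fix a group. In Steps 1–4, $k$ and $k'$ range over the indices that have a good window. A *base change* is a change in the itinerary of the group's base discs, and $O$ denotes the disc of letter $0$.

**Step 1: Gates for spikes.** A good window contains good spikes of all four faces. Their adjacent correct pieces give bridges between all six pairs of base discs.

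For each $k$ and face $X$, let $abc$ be its string and $d$ its omitted letter. Apply Lemma 4, with parameter $R^k/16$, to the parts $x^{R^j}$ of all good spikes $X_j$ with $j\in\{k,q+1\}$. Lemma 3 verifies the hypothesis. There is one class, and we call its gate $X^k$. Choose all these gates pairwise disjoint.

The gates $A^k,C^k,D^k$ lie in $O$, whereas $B^k$ lies in disc $1$. Lemma 4(c) gives:

> (†) A sub-arc that avoids the core of $X^k$, and meets both $X^k$ and the disc omitted by $X$, has at least $R^k/16$ base changes.

Consider a good scale-$k$ spike of a face other than $X$, with cost $e$. Among any three consecutive positions, one holds $*$ or the letter omitted by $X$. So any $3e+3$ consecutive pieces meet that letter's disc. By (2) they have at most $4e+3<R^k/16$ base changes, and by (†) they avoid $X^k$.

Thus a good scale-$k$ spike meets exactly one of $A^k,B^k,C^k,D^k$, namely its own.

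**Step 2: Unscheduled visits are expensive.** Let $\pi$ be a spike of scale $k$ or a whole window of the group, containing $\sigma$ spikes of scale at least $k$. We claim that

$$\mathrm{ch}_{\{O,B^k\}}(\pi)=O\bigl(1+\sigma+\mathrm{cost}(\pi)/R^k\bigr).\tag{4}$$

It suffices to count the excursions from $O$ that meet $B^k$. Cut $\pi$ into $O(1+\sigma)$ stretches, each of which is a wildcard block, a periodic half of a spike of scale at least $k$, or a copy of $W_j$ or $\overline{W_j}$ with $j<k$. Set aside the excursions containing a cut point. The core of $B^k$ avoids $O$, so it meets at most one excursion, which we also set aside.

Let $\xi$ be a remaining excursion, containing $u$ whole pieces. Let $e$ be their cost plus the number of base changes of $\xi$ inside its partial end pieces. The values $e$ of all these excursions sum to at most $\mathrm{cost}(\pi)$. By (†),

$$R^k/16\le u+e+2.$$

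We show that $u=O(e+R^{k-1})$. If $\xi$ lies in half of a $B$-spike, Lemma 3, applied in the appropriate direction, gives $|\nu(\xi)|\ge u/3-O(e+1)$ for that face. Lemma 4(a) gives $|\nu(\xi)|\le2$, so $u=O(e+1)$.

In every other stretch, at least $u/6-O(R^{k-1})$ of the $u$ positions hold $0$ or $*$. For $W_j$ this holds because no two $B$-spikes are adjacent. These pieces are all incorrect, since they avoid $O$, and the bound follows.

For large $R$ we conclude that $e=\Omega(R^k)$, which proves (4).

**Step 3: Gates for windows.** Now use $(A^k,B^k,C^k,D^k)$ as the four discs. By (4), a bad scale-$k$ spike satisfies

$$1+\mathrm{ch}_{\{O,B^k\}}=O(\mathrm{cost}/R^k).$$

In a good $Y_k$-window these quantities sum to $O(\theta t_k)$. Apply Lemma 3 with spikes as parts. By Step 1 and the inclusion $A^k\cup D^k\subset O$, the part $(A_kB_kC_k)^{t_k}$ has $\omega\ge t_k/2$. Adjacent good spikes earlier in $W_k$ give bridges from $D^k$ to each of the other three discs.

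Lemma 4, with parameter $t_k/16$, now gives one gate $G_k\subset A^k$ met by all good $Y_k$-windows. Denote its core by $f_k$ and its potential by $F_k$. The $G_k$ are pairwise disjoint and lie in $O$.

**Step 4: Different gates are far apart.** Let $k'\ne k$. A good $Y_{k'}$-window has at most $20t_k/R$ spikes of scale at least $k$. By (4), it satisfies

$$\mathrm{ch}_{\{O,B^k\}}=O\bigl((1/R+\theta)t_k\bigr)\le t_k/32.$$

It contains a good spike $D_{q+1}$, so it meets $D^k$, where $F_k=0$. Lemma 4(c) with $X=O$ shows that $|F_k|\le t_k/32$ wherever the window meets $O$. In particular, the window avoids $G_k$.

Exchanging $k$ and $k'$ shows that $f_k$ avoids $G_{k'}$. So $F_k$ is constant on $G_{k'}$, and the constant has absolute value at most $t_k/32$.

Consequently, a sub-arc from $G_{k'}$ to $G_k$ that avoids $f_k$ has $\mathrm{ch}_{\{O,B^k\}}\ge t_k/32$. It contains at least $t_k/64$ excursions from $O$ that meet $B^k$. All but one satisfy (†), so the sub-arc has $\Omega(t_kR^k)=\Omega(\Lambda)$ base changes.

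Let $\mathcal G=\{G_k\}$. For every sub-arc $\pi$ avoiding the interiors of the group's good windows, we obtain

$$\mathrm{ch}_{\mathcal G}(\pi)=O\bigl(\mathrm{ch}_{\{0,1,2,3\}}(\pi)/\Lambda\bigr).\tag{5}$$

**Step 5: A reading of $\mathcal P$.** Keep the arcs, use windows as pieces, and give $Y_k$ the disc $G_k$. A letter with no good window gets a small disc away from the arcs and gates. Do this in every group.

Good windows are correct and meet no other gate of their group. For a given word, the piece costs and the charges from other quadruples in its own group therefore total at most

$$2\sum_{\text{bad windows }\pi}\bigl(1+\mathrm{ch}_{\mathcal G}(\pi)\bigr).$$

By (2), (5) and $\mathrm{cost}(\pi)>\theta\Lambda$, each term is $O(\mathrm{cost}(\pi)/\Lambda)$.

The quadruples of another group, with gates $\mathcal G'$, charge the arc at most $\mathrm{ch}_{\mathcal G'}$ in total. By (5), this is $O(1/\Lambda)$ times the charge from that group's base quadruple.

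The new total cost is thus $O(1/\ell)$ times the old one. Since $|\Psi(\mathcal P)|=\ell|\mathcal P|$, the proposition follows. ∎

## 6 From Patterns to Maps

**Construction C.** Let $\mathcal P$ have the single quadruple $\{1,2,3,4\}$, and put $L=|\mathcal P|$. In one row of cells, write $\bar uv$ for each pair $(u,v)$. Cells that receive a letter are *light*. Add four *heavy* cells labeled $1,2,3,4$. Separate and surround all these blocks by sufficiently long gaps of $O(L^3)$ blank cells.

Let $w>m$ be the resulting width. Add $w$ blank rows below and $w+1$ above. The first $m-4$ cells of the top row are further heavy cells, labeled $5,\dots,m$. Call a partition *anchored* if district $j$ is connected and contains heavy cell $j$, for every $j$.

**Proposition 10.** *If $\mathcal P$ has an exact drawing, some anchored partition puts every light cell in the district named by its label. In general, every anchored partition misplaces at least $(\mathrm{err}(\mathcal P)-\mathrm{wild}(\mathcal P))L$ light cells.*

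*Proof.* Take an exact drawing and regard each pair as one arc. Add four short arcs, each visiting one disc, for the heavy cells. Replace each disc by a tree that crosses each of its visits once. Contracting the arcs gives a plane multigraph of size $O(L)$.

By Lemma 6(a), place the contracted arcs on a horizontal line in the required order, and then expand them to short segments of that line. The trees cross the line $O(L^3)$ additional times, all in the gaps. We can therefore assign the crossings to distinct cells of the row, in order, so that every labeled cell receives a crossing of its own tree.

The components of the trees above the line partition these cells into noncrossing blocks. Realize a block with extreme columns $i\le j$ by a horizontal bar at height $j-i$, joined vertically to each of its cells. Different blocks use disjoint cells. Do the same below the line. This gives four disjoint connected sets, which we grow to an anchored partition.

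For the second claim, use thin neighborhoods of spanning trees of districts $1,\dots,4$ as discs. Use the center line of the row for the arcs, cut at cell borders. Wildcards and misplaced light cells cost $1$ each, and all other pieces are correct. ∎

**Proof of Theorem 1.** Propositions 5 and 7 give a pattern with $K\le s^{c}$ quadruples, where $c$ is an absolute constant. Fix an integer $r\ge2c/\delta$, and put

$$q=4\lceil K^{1/r}\rceil,\qquad\varepsilon_1=\tfrac12\varepsilon_0\lambda^{-r},\qquad\eta\le\frac{\varepsilon_1}{r+1}.$$

After $r$ applications of Construction B, one quadruple remains. By (3), the final length is $L=2^{O(s^\delta)}$, and the wildcard fraction is at most $\varepsilon_1$.

Apply Construction C. By Propositions 7–10, a satisfiable formula allows an anchored partition with no misplaced cell. For an unsatisfiable formula, every anchored partition misplaces at least $\varepsilon_1L$ cells.

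It remains to assign the data. Let $\rho_j=j/10$ for $j\le4$, and $\rho_j=1/2$ for $j>4$. Let $P=P_0L$, with the constants $P_0$ and $\zeta_j\in(0,1]$ chosen below.

| Cell | Population | VAP | BVAP |
|---|---|---|---|
| Heavy, label $j$ | $P$ | $\zeta_jP$ | $\rho_j\zeta_jP$ |
| Light, label $i$ | $5$ | $5$ | $i$ |
| Any other | $0$ | $0$ | $0$ |

Take $P_0>5/\min\{\tau,1-\tau'\}$. Every anchored partition then meets tolerance $\tau$, while a district without a heavy cell violates tolerance $\tau'$. Up to renaming districts, the feasible plans under either tolerance are exactly the anchored partitions. These exist because the grid is connected.

By Taylor's theorem, an anchored partition has value

$$\sum_j\phi(\rho_j)+\frac1P\sum_{\text{light cells}}g_{ij}+O(P_0^{-2}),\qquad g_{ij}=\frac{5\phi'(\rho_j)(2\rho_i-\rho_j)}{\zeta_j},$$

where $i$ is the label of a cell and $j$ is its district.

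If $\zeta_j$ is proportional to $\phi'(\rho_j)/\rho_j$, then $g_{ij}$ is a fixed positive multiple of $\rho_i^2-(\rho_i-\rho_j)^2$. We can therefore fix rational $\zeta_j$ and $\kappa>0$ such that $g_{ii}\ge g_{ij}+\kappa$ for all $i\le4$ and $j\ne i$.

Put $\varepsilon=\kappa\varepsilon_1/(4P_0)$. Choose $P_0$ so that the data are integers and the Taylor error is at most $\varepsilon$. Let

$$V=\sum_j\phi(\rho_j)+\frac1P\sum_{\text{light cells}}g_{ii}.$$

A satisfiable formula gives $\mathrm{OPT}_\tau\ge V-\varepsilon$. An unsatisfiable one gives $\mathrm{OPT}_{\tau'}\le V-3\varepsilon$. Output a rational $U\in[V-2\varepsilon,V-\varepsilon]$, computed from the four label counts and fixed approximations of the constants. ∎

## 7 Conclusions

The proof supports two observations.

1. **Contiguity is the source of the difficulty.** On our instances the objective is linear up to a small error, and the population constraints only keep $m$ parcels apart. Better approximations of $\phi$ or of the ratios cannot remove the obstruction.
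2. **The cost of contiguity is hard to detect.** Without contiguity, the optimum is within $\varepsilon$ of the explicit number $V$. The hard question is whether connected districts come equally close.

### 7.1 Future Work

The construction needs four districts and makes no claim about fewer. It does not establish NP-hardness for a fixed $\varepsilon$, and it leaves room for a quasi-polynomial scheme whose power of $\log n$ grows as $\varepsilon$ decreases. It would also be useful to identify a compactness requirement that excludes long spirals and restores efficient dual bounds.

## Appendix A Proof of Lemma 6

(a) Subdivide every edge twice to obtain a simple plane graph. By Fáry's theorem, it has a straight-line drawing with the same cyclic orders. Prescribe arbitrary targets for the new vertices. After a small rotation of the axes, the current vertices have distinct first coordinates and the targets have distinct second coordinates.

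A homeomorphism $(x,y)\mapsto(x,y+u(x))$, with $u$ piecewise linear and one breakpoint per vertex, gives every vertex its target height. A similar horizontal shear then moves it to its target. Each shear cuts a segment into $O(g)$ segments.

(b) Apply (a), placing each assigned vertex at the start of its guide. Place all other vertices, including the subdivision vertices, outside the polygons. After a perturbation, the drawing inside each polygon consists of noncrossing chords.

Choose a region between the chords that is incident with the assigned vertex. Each chord cuts off a boundary arc from this region. Replace the chord by a path just inside that arc, preserving the nesting of chords. Each edge has $O(g^2p)$ chords, and each replacement has $O(p)$ segments.

The polygon is now empty outside a thin collar, and the guide is unobstructed. Move the vertex along the guide, pulling its edges behind it as a thin ribbon. ∎

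## References

1. J. Fravel, R. Hildebrand, N. Goedert, L. Travis, M. Pierson. Optimizing representation in redistricting: dual bounds for partitioning problems with non-convex objectives. arXiv:2305.17298.
2. H. Validi, A. Buchanan, E. Lykhovyd. Imposing contiguity constraints in political districting models. *Oper. Res.* 70 (2022).
3. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41 (1994).
4. M. E. Dyer, A. M. Frieze. On the complexity of partitioning graphs into connected subgraphs. *Discrete Appl. Math.* 10 (1985).
5. T. Ito, N. Kamiyama, Y. Kobayashi, Y. Okamoto. Algorithms for gerrymandering over graphs. *Theoret. Comput. Sci.* 868 (2021).
6. V. Cohen-Addad, P. N. Klein, D. Marx. On the computational tractability of a geographic clustering problem arising in redistricting. arXiv:2009.00188.
7. J. Dippel, M. Dupré la Tour, A. Niu, S. Roy, A. Vetta. Gerrymandering planar graphs. *AAMAS* (2024). arXiv:2312.14721.
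8. C. Gray, F. Kammer, M. Löffler, R. I. Silveira. Removing local extrema from imprecise terrains. arXiv:1002.2580.
9. M. B. Campêlo, C. G. Huiban, R. M. Sampaio, Y. Wakabayashi. On the complexity of solving or approximating convex recoloring problems. *COCOON* (2013).
10. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62 (2001).
11. D. Eppstein et al. On the planar split thickness of graphs. arXiv:1512.04839.
12. J. Pach, R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.* 17 (2001).
13. J. Feldman. New $K$-automorphisms and a problem of Kakutani. *Israel J. Math.* 24 (1976).
14. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45 (1998).
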